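\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\piout}{\pi_{\mathrm{out}}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\eps}{\epsilon}

\title{Accelerated Preference Optimization at the Minimax Rate\\ for Every Reward Profile}
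\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative preference optimization aligns a language model in $T$ iterations, each of which collects $N$ comparisons. He, Yuan and Gu (2024) added Nesterov extrapolation to this loop. They bounded the sub-optimality gap by an optimization error of order $1/T$ plus a statistical error that grows with $T$ and with density ratios between the iterates. We determine the best guarantee for general policy classes in terms of the \emph{reward profile}, the distribution of the reward gap under the reference policy. We replace the extrapolation step by a rank correction and a momentum correction, and bound the gap by an explicit modulus of the profile. The bound has no optimization term and no iterate-dependent coefficient, and the algorithm does not know the profile. For every profile, specified up to a factor of two, we prove a lower bound for all $T$-iteration algorithms that matches up to factors polynomial in $T$ and $\log N$. Moreover, $O(\log\log N)$ iterations match fully sequential learning up to logarithms. If the reference policy gives mass of order $s^k$ to the $s$-optimal responses, single-policy coverage bounds yield the rate $N^{-1/(k+2)}$, whereas our method reaches $N^{-1/\max\{2,k\}}$. For $k\ge3$, exactly three iterations are needed to reach this rate.
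\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) fine-tunes a language model on comparisons between its responses \citep{christiano,ouyang}. A common implementation repeats two steps: label a batch of responses from the current model, and fit the labels by Direct Preference Optimization (DPO) \citep{rafailov}. Both the labels and the iterations are expensive.

\citet{he} proposed Accelerated Preference Optimization (APO), which extrapolates the log-policy after each DPO step. With extrapolation parameter $\alpha$, regularization $\beta$ and a finite policy class $\Pi$, their main theorem bounds the sub-optimality gap, with probability $1-\delta$, by
\begin{equation}\label{eq:he}
\tilde O\bigg(\frac{(1-\alpha)\beta}{T}\bigg)+O\Bigg(\sqrt{\frac{(T+1)\sum_{t=0}^T\kappa_t\,\log(T|\Pi|/\delta)}{N\beta^2(1-\alpha)^2}}\Bigg).
\end{equation}
Here $\kappa_t=\max_{x,y}\hat\pi_{T+1}(y|x)\pi^*_{T+1}(y|x)/\pi_t(y|x)^2$ compares the output $\hat\pi_{T+1}$ and its noiseless counterpart $\pi^*_{T+1}$ with the sampling policy $\pi_t$. The theorem does not bound these random coefficients. Also, the factor $1-\alpha$ gained in the first term is lost in the second.

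For a policy class without further structure, the best guarantee we know of pays $\tilde O(\sqrt{C^\pi\log|\Pi|/N})$ to compete with a policy $\pi$, where $C^\pi$ measures how well the reference policy covers $\pi$. A single batch already achieves this \citep{chipo,bon}. Recent analyses show a benefit from iterating for linear softmax policies \citep{kim}, or show that iterating can preserve the initial coverage \citep{resets}. They leave open the following question.
\begin{center}
With a general policy class, how much can $T$ iterations accelerate alignment?
\end{center}
We answer it in terms of the reward profile of the reference policy. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We introduce Rank-Momentum Preference Optimization (RMPO), which makes one DPO call per iteration. Its gap is $O(\omega_T(v_N))$, where $v_N=\tilde O(T^2\log|\Pi|/N)$ and $\omega_T$ is an explicit modulus of the profile (Theorem~\ref{thm:upper}). This removes the $1/T$ term and the $\kappa_t$ from \eqref{eq:he}, under weaker assumptions. RMPO also satisfies the single-policy coverage bound up to constants, and can beat it by a power of $N$.
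\item We prove a matching lower bound for each profile and each $T$ (Theorem~\ref{thm:lower}). We also show that a change of algorithm is needed: the gap of APO can be $\Omega(1/(T\log(NT)))$ for any $\alpha$ and $\beta$ (Proposition~\ref{prop:apo}).
\item We evaluate the modulus. It reaches its fully sequential value, up to a constant, after $O(\log\log N)$ iterations. For polynomial profiles we obtain the exact exponent for every $T$ (Table~\ref{tab}). Under a minimal gap assumption, two iterations remove coverage from the leading term of the total variation error.
\end{itemize}

\begin{table}[h]
\centering
\caption{Minimax exponent of $\log|\Pi|/N$ when the $s$-optimal responses have reference mass of order $s^k$. Single-policy coverage bounds give the column $T=1$. RMPO attains every entry.}\label{tab}
\medskip
\begin{tabular}{c|ccccc}
\toprule
 & $T=1$ & $T=2$ & $T=3$ & $T=4$ & $T\approx2\log_2\log_2N$\\
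\midrule
$k=1$ & $1/3$ & $3/7$ & $8/17$ & $20/41$ & $1/2$\\
$k=2$ & $1/4$ & $1/3$ & $2/5$ & $7/16$ & $1/2$\\
$k=3$ & $1/5$ & $5/19$ & $1/3$ & $1/3$ & $1/3$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.} We write $a_+=\max\{a,0\}$ and $\sigma(a)=1/(1+e^{-a})$. The symbols $O$ and $\Omega$ hide absolute constants, $\tilde O$ also hides logarithms, and $\asymp$ denotes equality up to constant factors.

\section{Preliminaries}

Prompts are drawn from a distribution $\rho$ on a finite set $\cX$, and responses lie in a countable set $\cY$. We are given a reference policy $\piref$ and a finite policy class $\Pi$, all with full support. Labels follow the Bradley--Terry (BT) model \citep{bt},
\[
\PP(y\succ y'|x)=\sigma\big(r^*(x,y)-r^*(x,y')\big),
\]
with $r^*(x,y)\in[-1,1]$ as in the proofs of \citet{he}. For $\beta>0$ put $r_\pi=\beta\log(\pi/\piref)$. On a dataset $\cD$ of prompts with winning and losing responses, DPO minimizes
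\begin{equation}\label{eq:dpo}
\mathcal L_{\cD}(\pi)=-\sum_{(x,y^w,y^l)\in\cD}\log\sigma\big(r_\pi(x,y^w)-r_\pi(x,y^l)\big).
\end{equation}
The sub-optimality gaps of a response and of a policy are
\[
\Delta(x,y)=\sup_{y'}r^*(x,y')-r^*(x,y)\in[0,2],\qquad \Gap(\pi)=\EE_{x\sim\rho,\,y\sim\pi(\cdot|x)}[\Delta(x,y)].
\]
The \emph{reward profile} at $x$ and its quantile function, truncated below at $\eps\in[0,2]$, are
\[
F_x(s)=\piref\big(\{y:\Delta(x,y)\le s\}\,\big|\,x\big),\qquad Q_{x,\eps}(u)=\min\{s\ge\eps:F_x(s)\ge u\}\quad(0<u\le1).
\]
Thus a profile is the distribution function of a discrete law on $[0,2]$, positive at every $s>0$. Coverage is measured by
\[
\chi(\pi\|\pi')=\EE_{x\sim\rho}\sum_y\frac{\pi(y|x)^2}{\pi'(y|x)}\ge1,\qquad C^\pi=\chi(\pi\|\piref),\qquad C^*=\EE_{x\sim\rho}\frac1{F_x(0)}.
\]

A \emph{$T$-iteration algorithm} receives $N$ independent prompts in each iteration. Using the data from earlier iterations, it chooses two responses for each prompt, and then observes the $N$ labels. After iteration $T$ it outputs a policy. A \emph{fully sequential} algorithm sees each label before choosing the next pair.

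\section{Rank-Momentum Preference Optimization}

\subsection{Iterative Preference Optimization with Extrapolation}

Numbering iterations from $1$, APO starts at $\pi_1=\hat\pi_1=\piref$. In iteration $t$ it samples pairs from $\pi_t$, fits a reward $r_t$ by minimizing the DPO loss, and sets
\begin{equation}\label{eq:apo}
\hat\pi_{t+1}\propto\pi_t\,e^{r_t/\beta},\qquad \pi_{t+1}\propto\hat\pi_{t+1}\,(\hat\pi_{t+1}/\hat\pi_t)^\alpha .
\end{equation}
Its output is $\hat\pi_{T+1}$. Small steps cannot separate responses with similar rewards, while large steps can promote a bad response that has never been labeled. This limits the method however it is tuned.

\begin{proposition}[Limit of APO]\label{prop:apo}
For all $T,N\ge1$, $\alpha\ge0$ and $\beta>0$, there is an instance with one prompt, three responses, $C^*\le3$ and two candidate rewards, one of which is $r^*$, with the following property. If each $r_t$ minimizes the empirical loss over the two candidates, with a suitable fixed tie-breaking rule, then \eqref{eq:apo} satisfies $\Gap(\hat\pi_{T+1})\ge1/(8T\log(4NT))$ with probability at least $1/2$.
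\end{proposition}

\subsection{Rank and Momentum Corrections}

RMPO (Algorithm~\ref{alg}) keeps the loop of sampling and fitting, and changes the step that follows the fit. It maintains a weight $w_t(x,y)\in[1,N]$ on each response. We anchor the DPO loss at $\piref$. This is equivalent to anchoring it at $\pi_t$ and optimizing over the normalized policies $\pi_t\pi/\piref$, $\pi\in\Pi$.

From the fitted reward $r_t$ we compute the predicted win rate against the reference policy,
\begin{equation}\label{eq:b}
b_t(x,y)=\EE_{y'\sim\piref(\cdot|x)}\,\sigma\big(r_t(x,y)-r_t(x,y')\big).
\end{equation}
The \emph{rank} of $y$ is the mass of the responses that look at least as good and have at least half its weight:
\begin{equation}\label{eq:rank}
R_t(x,y)=\piref\big(\{y':b_t(x,y')\ge b_t(x,y),\ w_t(x,y')\ge w_t(x,y)/2\}\,\big|\,x\big).
\end{equation}
The \emph{momentum} of $y$ measures how far its prediction has just risen:
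\begin{equation}\label{eq:mom}
m_t(x,y)=\frac{w_{t-1}(x,y)\,\big(b_t(x,y)-b_{t-1}(x,y)\big)_+^2}{\EE_{y'\sim\piref(\cdot|x)}\big[w_{t-1}(x,y')\,\big(b_t(x,y')-b_{t-1}(x,y')\big)_+^2\big]},
\end{equation}
with $m_1=0$ and $0/0=0$.

A good response can be ranked poorly for two reasons. Many bad responses may be overestimated, and the estimation error bound limits how many. Or the good response may itself be underestimated. In that case the next fit raises its prediction. Few responses can rise by that much, so \eqref{eq:mom} gives it a large weight.

The output step uses $\chi^2$ regularization, an idea we take from \citet{chipo,bon}. For $\lambda>0$ let
\begin{equation}\label{eq:out}
L_\lambda(x)=\max_{p}\sum_y\bigg[p(y)b_T(x,y)-\lambda\frac{p(y)^2}{\pi_T(y|x)}\bigg],
\end{equation}
where $p$ ranges over distributions on $\cY$. The maximizer is $\pi^\lambda(y|x)=\pi_T(y|x)(b_T(x,y)-\tau_\lambda(x))_+/(2\lambda)$, with $\tau_\lambda(x)$ fixed by normalization. To select $\lambda$ from unlabeled prompts, we use
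\[
\Lambda=\{2^{-j}:j=0,1,\dots,\lfloor\log_2N\rfloor\},\qquad v_0=\frac{4\log(2T|\Pi|/\delta)}{N}.
\]

\begin{algorithm}[t]
\caption{RMPO (Rank-Momentum Preference Optimization)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input:} $\piref$, $\Pi$, $\beta$, iterations $T$, batch size $N$, failure probability $\delta\in(0,1)$
\STATE Set $w_1\equiv1$
\FOR{$t=1,\dots,T$}
\STATE Let $Z_t(x)=\EE_{y\sim\piref(\cdot|x)}w_t(x,y)$ and $\pi_t(y|x)=\frac12\piref(y|x)\big(1+w_t(x,y)/Z_t(x)\big)$
\STATE Draw $N$ prompts and two independent responses from $\pi_t$ for each; label them to form $\cD_t$
\STATE Let $r_t=r_\pi$ for any $\pi\in\arg\min_{\pi\in\Pi}\mathcal L_{\cD_t}(\pi)$
\STATE Compute \eqref{eq:b}--\eqref{eq:mom} and set $w_{t+1}=\min\big\{N,\ \max\{w_t,\ 1/R_t,\ m_t\}\big\}$
\ENDFOR
\STATE Draw unlabeled prompts $x_1,\dots,x_N$ and let $\hat\lambda\in\arg\max_{\lambda\in\Lambda}\big\{\frac1N\sum_iL_\lambda(x_i)-\frac{v_0}{4\lambda}\big\}$
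\STATE \textbf{output:} $\piout=\pi^{\hat\lambda}$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We make one assumption on the policy class.

\begin{assumption}[Realizability]\label{ass}
The policy proportional to $\piref\,e^{r^*/\beta}$ belongs to $\Pi$.
\end{assumption}

\citet{he} require this for the tilt of every policy in $\Pi$. They also assume bounded log-density ratios, and the constant in \eqref{eq:he} is exponential in that bound. We need no such bound.

\begin{definition}[Modulus]\label{def}
Fix $x$ and $\eps\in(0,2]$. A \emph{chain} is a sequence $1=u_0\ge u_1\ge\dots\ge u_T=u_{T+1}=F_x(\eps)$. Put
\[
c_\infty(x,\eps)=\inf_{s\ge\eps}\frac{F_x(\eps)\,s^2}{F_x(s)},\qquad
c_T(x,\eps)=\min\bigg\{c_\infty(x,\eps),\ \inf_{\text{chains}}\ \max_{1\le t\le T}\frac{u_{t+1}\,Q_{x,\eps}(u_t)^2}{u_{t-1}}\bigg\},
\]
and let both be $0$ at $\eps=0$. We call the $t$-th ratio the $t$-th \emph{link} of the chain. For $T\in\{1,2,\dots,\infty\}$ and $v>0$, define
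\[
\omega_T(v)=\sup\big\{\EE[\xi]:\ \EE[c_T(x,\xi)]\le v\big\},
\]
where the supremum is over random pairs $(x,\xi)$ with $x\sim\rho$ and $\xi\in[0,2]$. We write $\omega_T^F$ for the modulus when every prompt has profile $F$.
\end{definition}

Informally, $c_T(x,\eps)$ is the information per label about where the $\eps$-optimal responses are, when they are hidden as well as possible. In $c_\infty$ they are hidden among the responses of gap at most $s$. In a chain they are hidden in nested sets of masses $u_t$. Iteration $t$ samples from the set of mass $u_{t-1}$ and may discover the set of mass $u_t$. Link $t$ is the information it obtains about the next set. The randomness of $\xi$ allows errors to concentrate on a few prompts.

\begin{theorem}[Upper bound for RMPO]\label{thm:upper}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
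\Gap(\piout)\le O\big(\omega_T(v_N)\big),\qquad v_N=\frac{T^2\log^2(2N)\,\log(2T|\Pi|/\delta)}{N}.
\end{equation}
On the same event, for every policy $\pi$,
\begin{equation}\label{eq:cover}
\Gap(\piout)\le\frac52\Gap(\pi)+O\Bigg(\sqrt{\frac{C^\pi\log(2T|\Pi|/\delta)+\log|\Lambda|}{N}}\Bigg).
\end{equation}
\end{theorem}

\begin{remark}
Neither bound depends on $\beta$ or on the iterates, and $\omega_T(v)\le\sqrt{C^*v}$ always holds (Lemma~\ref{lem:mod}). For a direct comparison with \eqref{eq:he}, take the two policies in the definition of $\kappa_t$ and put $\pi=\min\{\hat\pi_{T+1},\pi^*_{T+1}\}+D_{\mathrm{TV}}(\hat\pi_{T+1},\pi^*_{T+1})\,\piref$ at each prompt. Then $C^\pi\le1+\sqrt{\kappa_0}$, and the proof of \citet{he} bounds $\Gap(\pi)$ by \eqref{eq:he}. So \eqref{eq:cover} recovers \eqref{eq:he} up to a term of order $(1+\kappa_0)^{1/4}/\sqrt N$, while \eqref{eq:he} already pays $\kappa_0^{1/2}/(\beta\sqrt N)$.
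\end{remark}

The next theorem shows that the modulus is the right quantity for each profile separately.

\begin{theorem}[Lower bound for every profile]\label{thm:lower}
Let $F$ be any profile, let $T,N\ge1$ and $M\ge128TN$, and put $n=\min\{N,\lfloor\log M/\log(128TN)\rfloor\}$. There exist $\cX,\cY,\rho,\piref$ and a class $\mathcal R$ of at most $M$ rewards with values in $[-1,1]$, all satisfying $F/2\le F_x\le F$ at every prompt, such that every $T$-iteration algorithm has
\[
\max_{r^*\in\mathcal R}\EE\big[\Gap(\piout)\big]\ge\frac1{12}\,\omega_T^F\Big(\frac{n}{16TN}\Big).
\]
The algorithm may know $\rho,\piref$ and $\mathcal R$. The same statement, with $\omega_\infty^F$ in place of $\omega_T^F$, holds for fully sequential algorithms that use $TN$ labels.
\end{theorem}

\begin{remark}
The tilts of $\piref$ by the rewards in $\mathcal R$ form a class with $|\Pi|\le M$ that satisfies Assumption~\ref{ass}. By Lemma~\ref{lem:mod}, every instance with $F/2\le F_x\le F$ has $\omega_T\le2\omega_T^F$, and multiplying the argument of a modulus by $A\ge1$ multiplies its value by at most $A$. Taking $\delta=1/(2N)$, the two theorems therefore determine the minimax expected gap over these instances up to a factor $T^3\,\mathrm{polylog}(TN)$.
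\end{remark}

We now evaluate the modulus. First, $T$ never needs to be large.

\begin{corollary}[Few iterations suffice]\label{cor:loglog}
For every instance and every $v\le1$, if $T\ge2+2\log_2\log_2(4/v)$, then $\omega_T(v)\le3\omega_\infty(v)$. Hence, under Assumption~\ref{ass}, RMPO with $T=\lceil2+2\log_2\log_2(4N)\rceil$ has gap $O(\omega_\infty(v_N))$ with probability at least $1-\delta$.
\end{corollary}

\begin{corollary}[Polynomial profiles]\label{cor:poly}
Suppose $as^k\le F_x(s)\le s^k/a$ for all $x$ and $s\in(0,2]$, where $a,k>0$. Define $P_{-1}=P_0=1$ and $P_{j+1}=\frac2kP_j+P_{j-1}$. Then for $v\le1$,
\[
\omega_T(v)\asymp v^{\min\{\frac1k,\ \frac12(1-1/P_T)\}},
\]
with constants depending only on $a$ and $k$. For $k\ge3$, the exponent equals $1/k$ if and only if $T\ge3$.
\end{corollary}

\begin{remark}
On these profiles, a policy with gap $\eps$ puts half its mass on $2\eps$-optimal responses. By Cauchy--Schwarz, $C^\pi$ is then at least of order $\eps^{-k}$. Every bound of the form $\Gap(\pi)+\sqrt{C^\pi v}$ is thus at least of order $v^{1/(k+2)}$, which is the case $T=1$ above. RMPO has a strictly better exponent for every $T\ge2$.
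\end{remark}

Finally, we revisit the total variation guarantee of \citet{he}, whose statistical term is the one in \eqref{eq:he}.

\begin{corollary}[Minimal sub-optimality gap]\label{cor:tv}
Suppose each prompt has an optimal response $y_x^*$ with $\piref(y^*_x|x)\ge1/C_\infty$, and all other responses have gap at least $\Delta_0>0$. Let $\pi^*$ play $y^*_x$. Under Assumption~\ref{ass}, for $T\ge2$, with probability at least $1-\delta$,
\[
\EE_{x\sim\rho}\,D_{\mathrm{TV}}\big(\piout(\cdot|x),\pi^*(\cdot|x)\big)\le O\bigg(\frac{\sqrt{v_N}}{\Delta_0}+\frac{C_\infty v_N}{\Delta_0^2}\bigg).
\]
\end{corollary}

\section{Conclusions and Future Work}

For general policy classes, the reward profile determines the minimax value of each additional iteration of preference optimization. One algorithm attains this value on all profiles by combining rank-based sampling with momentum in the predicted win rates. An analogous characterization for Nash equilibria under general preferences remains open.

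\noindent\textbf{Limitation.} Our upper bounds concern a modified algorithm, and we report no experiments. We treat expectations under $\piref(\cdot|x)$ as exactly computable, and the sampling and output policies need not lie in $\Pi$. The lower bound is minimax over policy classes and over profiles within a factor of two of $F$. A structured class, or an exactly known profile, can allow faster rates. We have not optimized the constants or the factors of $T$ and $\log N$.

\appendix

\section{Related Work}

\subsection{Theory of Preference Optimization}
The starting point of this paper is \citet{he}. In the offline setting, \citet{chipo} obtained single-policy coverage guarantees through $\chi^2$ regularization. Later, \citet{bon} applied the same regularizer at inference time, and \eqref{eq:out} is their policy with $\pi_T$ as the base. The bound \eqref{eq:cover} is of their type; our new upper bound is \eqref{eq:main}. The win rate against a fixed policy was used as an objective by \citet{azar}.

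In the online setting, \citet{xpo} used optimism to obtain bounds in terms of structural measures of the policy class. Such bounds are incomparable with ours, which assume no structure. More recently, \citet{kim} showed that coverage improves along on-policy DPO for linear softmax policies with a KL-regularized target, and separated it from offline learning. \citet{greedy} removed the eluder dimension from the KL-regularized regret of greedy sampling, with a bound exponential in the inverse regularization. With reward feedback, \citet{resets} showed that resetting the reference policy yields guarantees polynomial in $C^*$.

\subsection{Pure Exploration and Limited Adaptivity}
Allocating samples inversely to rank comes from best-arm identification \citep{audibert,abbasi}. The reciprocal of $c_\infty$ is an analogue of the complexity of finding a good arm \citep{zhao}, and the exponent $1/\max\{2,k\}$ is that of simple regret with infinitely many arms \citep{carpentier}. Those results are sequential and involve neither contexts nor function approximation. Doubly logarithmic numbers of batches are familiar from worst-case regret minimization \citep{perchet,falcon}. Our lower bound follows the general strategy of revealing one layer of a hidden structure per round \citep{agarwal,duchi}.

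\section{Proof of Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:upper}}

Define $b^*$ by \eqref{eq:b} with $r^*$ in place of $r_t$, and let $e_t=b_t-b^*$. Since $1/10\le\sigma'\le1/4$ on $[-2,2]$, whenever $\Delta(x,y')\ge\Delta(x,y)$ we have
\begin{equation}\label{eq:lip}
\frac{\Delta(x,y')-\Delta(x,y)}{10}\le b^*(x,y)-b^*(x,y')\le\frac{\Delta(x,y')-\Delta(x,y)}4 .
\end{equation}
Put
\[
Z=2T(1+\log_2N)^2,\qquad \zeta=\sqrt{\frac{2\log(4|\Lambda|/\delta)}N},\qquad V_x=\frac1N+\sum_{t=1}^T\EE_{y\sim\piref(\cdot|x)}\big[w_t(x,y)\,e_t(x,y)^2\big].
\]
We use five lemmas, proved in Appendix~\ref{app:lem}. The central one is Lemma~\ref{lem:key}, which is deterministic.

\begin{lemma}\label{lem:mod}
For $T\in\{1,2,\dots,\infty\}$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item $F_x(\eps)\eps^2\le c_T(x,\eps)\le\min\{\eps^2,4F_x(\eps)\}$.
\item $\min\{1,\sqrt v\}\le\omega_T(v)\le\sqrt{C^*v}$, and $\omega_T(v)\le\omega_T(Av)\le A\omega_T(v)$ for $A\ge1$.
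\item If $F/2\le F_x\le F$ for all $x$, then $\omega_T\le2\omega_T^F$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:Z}
For all $x$ and $t\le T$, we have $Z_t(x)\le Z$. Hence $\pi_t\ge\piref\,w_t/(2Z)$.
\end{lemma}

\begin{lemma}\label{lem:mle}
With probability at least $1-\delta/2$, $\EE_{x\sim\rho,y\sim\pi_t}[e_t(x,y)^2]\le v_0$ for all $t\le T$.
\end{lemma}

\begin{lemma}\label{lem:key}
If $\eps\in(0,2]$ and $c_T(x,\eps)\ge25600\,V_x$, then
\[
\sum_{y:\,\Delta(x,y)\le\eps}\piref(y|x)\,w_T(x,y)\ge\frac{c_T(x,\eps)}{16\eps^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:out}
With probability at least $1-\delta$, the event of Lemma~\ref{lem:mle} holds and every policy $\pi$ satisfies
\[
\Gap(\piout)\le\tfrac52\Gap(\pi)+45\sqrt{v_0\,\chi(\pi\|\pi_T)}+20\zeta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:out}. Since $\pi_T\ge\piref/2$, we have $\chi(\pi\|\pi_T)\le2C^\pi$, which gives \eqref{eq:cover}.

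For \eqref{eq:main}, let $v=76800\,TZv_0=O(v_N)$ and $\omega=\omega_T(v)$. By Lemma~\ref{lem:mod}(b), it suffices to prove $\Gap(\piout)\le33\omega$. If $v>1$, then $\omega\ge1$ and there is nothing to prove. So assume $v\le1$. Then $\omega\ge\sqrt v$ and $\eta:=v/(2\omega)\le1/2$. Lemmas~\ref{lem:Z} and~\ref{lem:mle} give
\begin{equation}\label{eq:EV}
25600\,\EE_xV_x\le25600\,(1/N+2TZv_0)\le v .
\end{equation}

Let $\psi_x=\sup\{\eps\in[0,2]:c_T(x,\eps)\le\eta\eps\}$. We claim that $\EE_x\psi_x\le2\omega$. Otherwise there are $\xi_x$ with $c_T(x,\xi_x)\le\eta\xi_x$ and $\EE\xi_x>2\omega$. Let $\xi$ equal $\xi_x$ with probability $2\omega/\EE\xi_x$, and $0$ otherwise. Then $\EE\xi=2\omega$ and $\EE c_T(x,\xi)\le2\eta\omega=v$, contradicting the definition of $\omega$.

Set $\eps_x=\psi_x+25600V_x/\eta$ and $G_x=\{y:\Delta(x,y)\le\eps_x\}$. By \eqref{eq:EV}, $\EE_x\eps_x\le4\omega$. If $\eps_x\le2$, then $\eps_x>\psi_x$ implies $c_T(x,\eps_x)>\eta\eps_x\ge25600V_x$. Lemmas~\ref{lem:Z} and~\ref{lem:key} then give
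\[
\pi_T(G_x|x)\ge\frac{\eta}{32Z\eps_x}.
\]
This also holds if $\eps_x>2$, since then $G_x=\cY$. Let $\pi^\circ(\cdot|x)$ be $\pi_T(\cdot|x)$ conditioned on $G_x$. Then $\Gap(\pi^\circ)\le4\omega$ and
\[
v_0\,\chi(\pi^\circ\|\pi_T)=v_0\,\EE_x\frac1{\pi_T(G_x|x)}\le\frac{128Zv_0\,\omega}{\eta}=\frac{256Zv_0\,\omega^2}{v}\le\frac{\omega^2}{300}.
\]
Finally, $|\Lambda|\le Z$ gives $\zeta^2\le3Zv_0\le v\le\omega^2$. Lemma~\ref{lem:out} with $\pi=\pi^\circ$ yields $\Gap(\piout)\le(10+3+20)\omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Write $v=n/(16TN)$ and $\omega=\omega^F_T(v)$. Let $c(\eps)$ and $Q_\eps$ denote $c_T(x,\eps)$ and $Q_{x,\eps}$ for the profile $F$.

\emph{Step 1: choice of scales.} Let $\omega'=\sup_{0<\eps\le2}\eps\min\{1,v/c(\eps)\}$. Every $\eps$ satisfies $\eps\le\omega'(1+c(\eps)/v)$, so $\omega\le2\omega'$. Fix $\eps$ such that $p=\min\{1,v/c(\eps)\}$ satisfies $p\eps\ge\omega/3$, and put $u=\max\{F(\eps),v/4\}$. We claim that there are a depth $D$ and masses $1\ge u_0\ge\dots\ge u_D=u$, each of the form $2^ju$ with $j$ an integer, for which one of the following holds:
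\begin{enumerate}[label=(\Alph*)]
\item $D=1$ and $p\,u_1Q_\eps(u_0)^2/u_0\le4v$;
\item $D=T$ and, with $u_{T+1}=u$, we have $p\,u_{t+1}Q_\eps(u_t)^2/u_{t-1}\le4v$ for $1\le t\le T$.
\end{enumerate}
We first find unrounded masses with $2v$ in place of $4v$. If $F(\eps)<v/4$, take (A) with $u_0=1$. Otherwise $u=F(\eps)$, and some $s\ge\eps$ or some chain in Definition~\ref{def} has value at most $2c(\eps)\le2v/p$. The former gives (A) with $u_0=F(s)$, and the latter gives (B). Now round each mass down to the form $2^ju$. This at most doubles each ratio, proving the claim.

\emph{Step 2: the instances.} Take $K=2u_0/u$ \emph{leaves} $1,\dots,K$, and note that $K\le8/v\le128TN$. For a hidden leaf $\ell$ and $0\le j\le D$, let $A_j$ be the dyadic block of $2u_j/u$ leaves containing $\ell$. Put $A_{D+1}=\{\ell\}$, $A_{-1}=\{0,1,\dots,K\}$ and $u_{-1}=1$. For $i\in A_{-1}$, let $j(i)$ be the largest $j$ with $i\in A_j$.

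A response is a pair $y=(i,z)$ with $z=(z_{-1},\dots,z_{D+1})$. Under $\piref$ all coordinates are independent. Each leaf has mass $u/2$, and the index $0$ has mass $1-u_0$. The other coordinates have the following laws.
\begin{itemize}
\item For $-1\le j<D$, $z_j$ has the law of $Q_\eps(U)$ with $U$ uniform on $(u_{j+1},u_j]$. If this interval is empty, $z_j=Q_\eps(u_j)$.
\item With $U$ uniform on $(0,u]$, $z_D$ has the law of $Q_\eps(U)$ and $z_{D+1}$ has the law of $Q_0(U)$.
\end{itemize}
These laws are discrete, and $\cY$ is the set of atoms of $\piref$. Define $r_\ell(i,z)=1-z_{j(i)}\in[-1,1]$. The atoms of $z_{D+1}$ have infimum $0$, so $\Delta(i,z)=z_{j(i)}$. In particular, every response with $i\ne\ell$ has gap at least $\eps$.

The law of the gap can be generated as follows. Draw $U$ uniformly from $(0,1]$ and return $Q_\eps(U)=\max\{\eps,Q_0(U)\}$, except that if $U\le u$, return $Q_0(U)$ with probability $1/2$. Since $u\ge F(\eps)$, the profile is $F(s)/2$ for $s<\eps$ and $F(s)$ for $s\ge\eps$.

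Use $n$ hard prompts of probability $p/n$ each, with a separate hidden leaf for each. One more prompt has probability $1-p$ and a fixed leaf. The resulting class has $K^n\le M$ rewards.

\emph{Step 3: change of measure.} Draw the hidden leaves independently and uniformly, and fix a hard prompt $x$ with leaf $\ell$. For $0\le t\le D$, define the truncated reward $r^{(t)}(i,z)=1-z_{\min\{j(i),t\}}$. It depends on $\ell$ only through $A_t$, and
\begin{equation}\label{eq:trunc}
|r_\ell(i,z)-r^{(t)}(i,z)|\le Q_\eps(u_t)\,\mathbf 1\{i\in A_{t+1}\}.
\end{equation}
Let $\PP$ be the joint law of the hidden leaves, the data and the output. Let $\tilde\PP$ be this law when the labels at $x$ are generated differently: by $r^{(0)}$ in case (A), and by $r^{(t)}$ during iteration $t$ in case (B).

The KL divergence between Bernoulli laws with logits $a$ and $a'$ is at most $(a-a')^2/8$. Hence a comparison of $y$ and $y'$ at $x$ contributes at most $(d(y)^2+d(y')^2)/4$ to $\mathrm{KL}(\tilde\PP\|\PP)$, where $d$ is the difference in \eqref{eq:trunc}.

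In case (A), the queries are independent of $\ell$ under $\tilde\PP$. So each queried index lies in $A_1$ with probability at most $u_1/u_0$. In case (B), the queries of iteration $t$ depend on $\ell$ only through $A_{t-1}$ under $\tilde\PP$. Given these queries and $A_{t-1}$, the leaf $\ell$ is uniform on $A_{t-1}$. So each queried index lies in $A_{t+1}$ with probability at most $u_{t+1}/u_{t-1}$. The prompt $x$ occurs $Np/n$ times per iteration in expectation. In both cases, the chain rule and Step 1 give
\[
\mathrm{KL}(\tilde\PP\|\PP)\le\frac{TNp}{n}\cdot\frac12\cdot\frac{4v}{p}=\frac18 .
\]

Under $\tilde\PP$, given the output and $A_D$, the leaf $\ell$ is uniform on the two leaves of $A_D$. The expected mass that $\piout(\cdot|x)$ gives to $\{i=\ell\}$ is thus at most $1/2$ under $\tilde\PP$. By Pinsker's inequality it is at most $3/4$ under $\PP$. Summing over the hard prompts, $\EE[\Gap(\piout)]\ge p\eps/4\ge\omega/12$.

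For fully sequential algorithms, repeat the proof with $c_\infty$ in place of $c_T$. Only case (A) arises, and its analysis does not use the division into iterations.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:loglog}, \ref{cor:poly} and~\ref{cor:tv}}

In these proofs we fix $x$ and $\eps>0$, drop them from the notation, and write $u=F(\eps)$.

\begin{proof}[Proof of Corollary~\ref{cor:loglog}]
Suppose $c_T<c_\infty/2$. Then some chain has all links at most $c_\infty/2$. Put $a_t=u_t/u\ge1$. The definition of $c_\infty$, at $s=Q(u_t)$, gives $Q(u_t)^2\ge c_\infty a_t$. Hence $a_{t-1}\ge2a_ta_{t+1}\ge2a_{t+1}^2$ for $1\le t\le T$. So $a_{T-1}\ge2$, and repeated squaring gives
\[
1/u=a_0\ge2^{2^{\lfloor(T-1)/2\rfloor}}\ge4/v .
\]
By Lemma~\ref{lem:mod}(a), $c_\infty\le4u\le v$. In all cases, therefore, $c_\infty\le2c_T+v$. It follows that $\omega_T(v)\le\omega_\infty(3v)\le3\omega_\infty(v)$. The second claim is trivial if $v_N>1$, and otherwise follows from Theorem~\ref{thm:upper} and $v_N\ge1/N$.
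\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Let $q=2/k$. We have $u\asymp\eps^k$, $c_\infty\asymp\eps^{\max\{2,k\}}$, and $Q(u')^2\asymp(u')^q$ for $u'\in[u,1]$. It remains to minimize $\max_tu_{t+1}u_t^q/u_{t-1}$ over chains.

For $\theta>0$ put $d_t=\log(u_t/\theta)$. The maximum is at most $\theta^q$ exactly when $d_{t-1}\ge qd_t+d_{t+1}$ for $1\le t\le T$. Since $d_T=d_{T+1}$, these inequalities imply $d_{T-j}\ge P_jd_T$ by induction. For $j=T$ this reads $\theta\ge u^{P_T/(P_T-1)}$.

Conversely, take $\theta=u^{P_T/(P_T-1)}$, so that $d_T\ge0$, and set $d_{T-j}=P_jd_T$. The sequence $P_j$ is nondecreasing, because its increments start with $0,q$ and obey the same recursion. So this choice is a chain, and it attains $\theta^q$.

Thus $c_T\asymp\eps^\gamma$ with $\gamma=\max\{k,2P_T/(P_T-1)\}\in[2,k+2]$. Jensen's inequality bounds $\omega_T(v)$ above by a constant times $v^{1/\gamma}$, and a constant $\xi$ gives the matching lower bound.

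Finally, $\gamma=k$ if and only if $(1-q)P_T\ge1$. We have $(1-q)P_2=1-q^3<1$, while $(1-q)P_3=1+q(1-q-q^3)>1$ for $q\le2/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tv}]
We show that $c_T\ge\min\{\eps^2,\eps\Delta_0/C_\infty\}$. For $\eps\ge\Delta_0$ this follows from Lemma~\ref{lem:mod}(a). Let $\eps<\Delta_0$, so that $F=u\ge1/C_\infty$ on $[0,\Delta_0)$. The ratio defining $c_\infty$ is at least $\eps^2$ if $s<\Delta_0$, and at least $u\Delta_0^2$ otherwise. In a chain with $u_{T-1}=u$, link $T$ equals $\eps^2$. In a chain with $u_{T-1}>u$, we have $Q(u_{T-1})\ge\Delta_0$, so link $T-1$ is at least $u\Delta_0^2$.

Hence $\eps\le\sqrt{c_T}+C_\infty c_T/\Delta_0$, and so $\omega_T(v)\le\sqrt v+C_\infty v/\Delta_0$. The expected total variation distance is at most $\Gap(\piout)/\Delta_0$, and Theorem~\ref{thm:upper} finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:apo}}

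\begin{proof}
Let $L=\log(4NT)$ and $\eps=1/(2TL)$. On responses $(y_1,y_2,y_3)$ take $r^*=(0,-\eps,-1)$, $r'=(0,-\eps,1)$ and $\piref\propto(1,1,e^{-h})$, where $h\ge0$ is chosen below. Then $C^*\le3$. Break ties in favor of $r'$, so that $r_t=r'$ whenever batch $t$ does not contain $y_3$. It suffices to show that $\hat\pi_{T+1}(y_1)\le3/4$ with probability at least $1/2$.

Define $\gamma_1=\hat\gamma_1=0$, $\hat\gamma_{t+1}=\gamma_t+1/\beta$, $l_t=\hat\gamma_{t+1}-\hat\gamma_t$ and $\gamma_{t+1}=\hat\gamma_{t+1}+\alpha l_t$. As long as $r'$ has always been selected, $\pi_t\propto\piref e^{\gamma_tr'}$ and $\hat\pi_t\propto\piref e^{\hat\gamma_tr'}$. We have $l_1=1/\beta$ and $l_{t+1}=1/\beta+\alpha l_t=\gamma_{t+1}-\gamma_t$. So $l_t$ and $\gamma_t$ are nondecreasing.

\emph{Case 1: $l_T\le2L$.} Take $h=0$. The two rewards agree on $y_1$ and $y_2$, and $\hat\gamma_{T+1}\le2TL$. Hence $\hat\pi_{T+1}(y_2)/\hat\pi_{T+1}(y_1)=e^{-\eps\hat\gamma_{T+1}}\ge1/e$ surely, and $\hat\pi_{T+1}(y_1)\le3/4$.

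\emph{Case 2: $1/\beta\ge L$.} Take $h=\hat\gamma_{T+1}$. Until $y_3$ appears, $\pi_t(y_3)\le e^{\gamma_t-h}\le e^{-L}$ for $t\le T$. So with probability at least $1-2NTe^{-L}=1/2$ it never appears, and then $\hat\pi_{T+1}(y_3)=\hat\pi_{T+1}(y_1)$.

\emph{Case 3: $l_T>2L$ and $1/\beta<L$.} Here $T\ge2$. Take $h=\gamma_T-1/\beta\ge0$. For $t<T$ we have $\gamma_t-h\le1/\beta-l_T\le-L$. So with probability at least $1/2$, $y_3$ is absent from the first $T-1$ batches, and then $\pi_T(y_3)/\pi_T(y_1)=e^{1/\beta}$. Whichever reward is fitted last, $\hat\pi_{T+1}(y_3)\ge\hat\pi_{T+1}(y_1)$.
\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:main}}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:mod}}
\begin{proof}
(a) Each ratio defining $c_\infty$, and the last link of each chain, is at least $F_x(\eps)\eps^2$. For the upper bounds take $s=\eps$ and $s=2$.

(b) By (a), the constant $\xi=\min\{1,\sqrt v\}$ is feasible. For any feasible $\xi$, if $C^*<\infty$, Cauchy--Schwarz and (a) give $(\EE\xi)^2\le C^*\,\EE[F_x(0)\xi^2]\le C^*v$. Monotonicity is immediate. If $\xi$ is feasible for $Av$, then keeping it with probability $1/A$ and replacing it by $0$ otherwise makes it feasible for $v$.

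(c) We show that $c_T$ for $F$ is at most $2c_T(x,\eps)$. Then $\omega_T(v)\le\omega_T^F(2v)\le2\omega_T^F(v)$. For $c_\infty$, use $F(\eps)/F(s)\le2F_x(\eps)/F_x(s)$. Given a chain $(u_t)$ for $F_x$, the masses $u_t'=\max\{u_t,F(\eps)\}\in[u_t,2u_t]$ form a chain for $F$. Since $F(Q_{x,\eps}(u_t))\ge u'_t$, the quantiles do not increase. So each link at most doubles.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:Z}}
\begin{proof}
Fix $x$ and let $\mu=\piref(\cdot|x)$. The sets $\cY_j=\{y:2^j\le w_t(y)<2^{j+1}\}$, $0\le j\le\log_2N$, partition $\cY$. Let $S$ be a nonempty finite subset of $\{y\in\cY_j:R_t(y)\le a\}$, and let $y$ minimize $b_t$ on $S$. Every element of $S$ is counted in $R_t(y)$, so $\mu(S)\le a$. Hence $\mu(\{y\in\cY_j:R_t(y)\le a\})\le a$, and
\[
\sum_{y\in\cY_j}\mu(y)\min\{N,1/R_t(y)\}\le\int_0^N\min\{1,1/z\}\,dz=1+\log N .
\]
Also $\EE_\mu m_t\le1$ and $w_{t+1}\le w_t+\min\{N,1/R_t\}+m_t$. Therefore $Z_{t+1}\le Z_t+2(1+\log_2N)^2$. Since $Z_1=1$, the claim follows.
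\end{proof}

\subsection{Proof of Lemma~\ref{lem:mle}}
\begin{proof}
This is the standard analysis of maximum likelihood over a finite class. Condition on the data before iteration $t$. For $x\sim\rho$ and independent $y,y'\sim\pi_t(\cdot|x)$, let $p_\pi=\sigma(r_\pi(x,y)-r_\pi(x,y'))$, and let $p^*$ be the true preference probability. By Assumption~\ref{ass}, some policy in $\Pi$ has $p_\pi\equiv p^*$.

Put $B_\pi=\sqrt{p_\pi p^*}+\sqrt{(1-p_\pi)(1-p^*)}$. By Markov's inequality applied to the square root of the likelihood ratio, the loss of $\pi$ is at most that of the true model with probability at most $(\EE B_\pi)^N\le\exp(-N\EE[1-B_\pi])$. A union bound shows that, with probability at least $1-\delta/(2T)$, every minimizer has $\EE[1-B_\pi]\le\log(2T|\Pi|/\delta)/N$. The usual comparison of total variation and Hellinger distance gives $(p_\pi-p^*)^2\le2(1-B_\pi)$, so $\EE(p_\pi-p^*)^2\le v_0/2$. By Jensen's inequality and $\piref\le2\pi_t$,
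\[
\EE_{x,\,y\sim\pi_t}[e_t^2]\le\EE_{x,\,y\sim\pi_t,\,y'\sim\piref}(p_\pi-p^*)^2\le v_0 .
\]
A union bound over $t$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}
\begin{proof}
Drop $x$ from the notation. Write $\mu=\piref(\cdot|x)$, $c=c_T(x,\eps)$, $G=\{y:\Delta(y)\le\eps\}$ and $u=F(\eps)=\mu(G)$. By Markov's inequality, the responses $y\in G$ with
\begin{equation}\label{eq:good}
w_t(y)\,e_t(y)^2\le2V/u\qquad\text{for all }t\le T
\end{equation}
have mass at least $u/2$. Fix such a $y$ and write $W_t=w_t(y)$, so that $1=W_1\le\dots\le W_T$. It suffices to prove
\begin{equation}\label{eq:goal}
W_T\ge\frac{c}{8u\eps^2}.
\end{equation}
Since $c\le c_\infty$, we have
\begin{equation}\label{eq:growth}
F(s)\le us^2/c\qquad\text{for all }s\ge\eps .
\end{equation}
If $1/(2W_T)\le F(2\eps)$, then \eqref{eq:growth} gives \eqref{eq:goal}. So assume $1/(2W_T)>F(2\eps)\ge u$.

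\emph{Step 1: the weights of $y$ define a chain.} By Lemma~\ref{lem:mod}(a), $4u\ge c\ge25600/N$. Hence $W_T<1/(2u)<N$, and the cap at $N$ is inactive at $y$:
\begin{equation}\label{eq:nocap}
W_{t+1}\ge\max\{1/R_t(y),\,m_t(y)\}\qquad(1\le t<T).
\end{equation}
Define $u_0=1$, $u_t=1/(2W_{t+1})$ for $1\le t<T$, and $u_T=u_{T+1}=u$. This is a chain, and $1/u_{t-1}\le2W_t$ for $1\le t\le T$. Let $s_t=Q_\eps(u_t)$. Then $s_T=\eps$, and $s_t>2\eps$ for $1\le t<T$ because $u_t>F(2\eps)$.

\emph{Step 2: the first $T-1$ links are small.} We claim that
\begin{equation}\label{eq:link}
W_t\,u_{t+1}\,s_t^2\le6400\,V\qquad(1\le t<T).
\end{equation}
By \eqref{eq:nocap}, $R_t(y)\ge2u_t$. By the definition of $s_t$, $\mu(\{\Delta<s_t\})\le u_t$. So the set
\[
S=\{y':\ \Delta(y')\ge s_t,\ b_t(y')\ge b_t(y),\ w_t(y')\ge W_t/2\}
\]
has mass at least $u_t$. For $y'\in S$, \eqref{eq:lip} gives
\[
e_t(y')-e_t(y)\ge b^*(y)-b^*(y')\ge(s_t-\eps)/10\ge s_t/20 .
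\]
We distinguish three cases.

(i) Suppose $e_t(y)\ge-s_t/40$. Then $e_t\ge s_t/40$ on $S$, so $V\ge u_t\,(W_t/2)\,(s_t/40)^2$. Since $u_{t+1}\le u_t$, \eqref{eq:link} follows.

(ii) Suppose $e_t(y)<-s_t/40$ and $t=T-1$. Then $u_{t+1}=u$, and \eqref{eq:good} gives $W_tus_t^2\le3200V$.

(iii) Suppose $e_t(y)<-s_t/40$ and $t\le T-2$. This is the case that uses momentum. By \eqref{eq:good}, the inequality $u_t\le F(s_t)$, and \eqref{eq:growth},
\[
e_{t+1}(y)^2\le\frac{2V}{uW_{t+1}}=\frac{4Vu_t}{u}\le\frac{4Vs_t^2}{c}\le\Big(\frac{s_t}{80}\Big)^2 .
\]
Therefore $b_{t+1}(y)-b_t(y)=e_{t+1}(y)-e_t(y)\ge s_t/80$. Since $w_t\le w_{t+1}$, the denominator of $m_{t+1}$ is at most
\[
\EE_\mu[w_t(e_{t+1}-e_t)^2]\le2\EE_\mu[w_{t+1}e_{t+1}^2]+2\EE_\mu[w_te_t^2]\le2V .
\]
By \eqref{eq:nocap}, $1/(2u_{t+1})=W_{t+2}\ge m_{t+1}(y)\ge W_ts_t^2/(12800V)$, which is \eqref{eq:link}.

\emph{Step 3: the last link is large.} By \eqref{eq:link} and $1/u_{t-1}\le2W_t$, each of the first $T-1$ links is at most $12800V<c$. By Definition~\ref{def}, some link of the chain is at least $c$. It must be the last one, so
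\[
c\le\frac{u\eps^2}{u_{T-1}}\le2W_Tu\eps^2 .
\]
This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:out}}
\begin{proof}
For $\lambda\in\Lambda$ we have $L_\lambda(x)\in[-1,1]$, where the lower bound comes from taking $p=\pi_T(\cdot|x)$. By Hoeffding's inequality, with probability at least $1-\delta/2$, the empirical mean of every $L_\lambda$ is within $\zeta$ of $\EE_xL_\lambda(x)$. Intersect this event with that of Lemma~\ref{lem:mle}.

Let $J(\pi)=\EE_{x,\,y\sim\pi}[b^*(x,y)]$, and abbreviate $\chi(\pi)=\chi(\pi\|\pi_T)$. The pointwise inequality $\pi|e_T|\le\lambda\pi^2/\pi_T+\pi_Te_T^2/(4\lambda)$ gives
\begin{equation}\label{eq:amgm}
\EE_{x,\,y\sim\pi}|e_T|\le\lambda\chi(\pi)+\frac{v_0}{4\lambda}\qquad\text{for all }\pi\text{ and }\lambda>0 .
\end{equation}
Hence, for every $\lambda\in\Lambda$ and every $\pi$,
\[
J(\piout)\ge\EE_xL_{\hat\lambda}-\frac{v_0}{4\hat\lambda}\ge\EE_xL_\lambda-\frac{v_0}{4\lambda}-2\zeta\ge J(\pi)-2\lambda\chi(\pi)-\frac{v_0}{2\lambda}-2\zeta .
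\]
The first inequality is \eqref{eq:amgm} for $\piout$. The second uses the choice of $\hat\lambda$. The third substitutes $\pi$ into \eqref{eq:out} and applies \eqref{eq:amgm} again.

If $v_0\chi(\pi)>1$, the lemma is trivial. Otherwise $\lambda_0=\sqrt{v_0/\chi(\pi)}$ lies in $[v_0,1]\subseteq[1/N,1]$, so some $\lambda\in\Lambda$ lies in $[\lambda_0,2\lambda_0]$. This choice gives
\[
J(\pi)-J(\piout)\le\tfrac92\sqrt{v_0\chi(\pi)}+2\zeta .
\]
With $J^*=\EE_x\sup_yb^*(x,y)$, \eqref{eq:lip} gives $\Gap(\piout)\le10(J^*-J(\piout))$ and $J^*-J(\pi)\le\Gap(\pi)/4$. Combining these three inequalities proves the lemma.
\end{proof}

\end{document}
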